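# On the Enumeration of the Jumps of the Dirichlet Process without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stick-breaking representation of a Dirichlet process $F$ with diffuse parameter lists the jumps in an order that is not a function of $F$. We determine which families of marginal distributions of this representation can be reproduced by an order that is a function of $F$. For every $N$, there is such an order in which the fractions are i.i.d. Beta, the positions are i.i.d., and the joint sequence is one-dependent and $N$-wise independent. An explicit rule, based on the ballot theorem, already gives i.i.d. fractions. For species sampling priors with infinitely many distinct jump sizes, we give a necessary and sufficient condition for the existence of a non-randomized size-biased order whose positions have a strong form of one-dependence. Among Pitman–Yor processes with infinitely many jumps, only the Dirichlet process satisfies it.

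Keywords: Dirichlet Process, Stick-Breaking, Size-Biased Permutation, Finite Dependence, Elimination of Randomization.

A.M.S.-M.O.S. Primary 60G57; Secondary 62F15, 60C05, 60G09.

## 1. Introduction.

Ferguson (1973) lists the jumps of a Dirichlet process $F$ by decreasing size. This order can be read from $F$, but the resulting sizes have a complicated distribution. Rolin (1993) lists them in their order of appearance in a sample from $F$. The successive fractions $U_k$ of the remaining mass and the positions $Z_k$ are then all independent, as in the representation of Sethuraman (1994). At the end of his section 2, Rolin remarks that these new variables seem hard to obtain as functions of $F$.

They cannot be so obtained, for a simple reason (Proposition 2.1). We ask how much of their distribution survives when the order is required to be a function of $F$. We assume throughout that the base measure is diffuse, and obtain three answers.

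* Remove the jump at which the one-sided Kolmogorov–Smirnov distance between $F$ and its mean is attained, renormalize, and repeat. The fractions are then exactly i.i.d. Beta (Proposition 3.2).
* A family of marginal distributions of $(U_1,Z_1,U_2,Z_2,\dots)$ can be reproduced by a function of $F$ if and only if it does not include, through its own marginals, every finite dimensional distribution (Corollary 4.6). Moreover, the order can be chosen so that, after the omission of any one term, the later terms have their usual distribution and are independent of the earlier ones (Proposition 4.5). This is the main result.
* Consider a species sampling prior with infinitely many jumps of distinct sizes. A size-biased order with the same omission property for the positions, given the sizes, can be a function of $F$ if and only if two samples from $F$ almost surely share their first $n$ distinct values, as a set, for infinitely many $n$ (Proposition 5.1). This fails for every Pitman–Yor process with positive discount (Corollary 5.2).

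Earlier characterizations of stick-breaking, such as Pitman (1996) for independent fractions and Gil-Leyva, Lijoi, Mena and Prünster (2026) for Markov fractions, concern the distribution of the sizes and not the measurability of the order. The elimination of randomization under finitely many integral constraints goes back to Dvoretzky, Wald and Wolfowitz (1951), whereas we must preserve entire marginal distributions. The closest work in spirit is Holroyd, Lyons and Soo (2011). They split a Poisson process deterministically into two Poisson processes, and observe that the two parts cannot be independent. The first step of our explicit rule is also known: the jump at the minimum of a bridge of this kind with exchangeable increments is a size-biased pick (Miermont (2001); see Marzouk (2022), section 6). Other borrowed ideas are credited where they are used.

## 2. Enumerations of the Jumps.

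In this section, we fix the notation and show that some dependence is unavoidable. Let $F\sim\mathcal Di(\alpha\mu)$, with $\alpha>0$, on a standard Borel space $S$.

**Assumption:** $\mu$ is a diffuse probability measure.

By the isomorphism theorem, we may take $S=(0,1)$ with Lebesgue measure. Write $\mathbb N=\{1,2,\dots\}$ and $x_1^n=(x_1,\dots,x_n)$. Ferguson's representation is
$$F=\sum_{j\ge1}P_j\,\varepsilon_{V_j},\qquad P_1>P_2>\dots>0, \tag{2.1}$$
where $\varepsilon_x$ is the point mass at $x$, and the $V_j$ are i.i.d. with distribution $\mu$ and independent of $P=(P_j)$. Both $P$ and $V$ are measurable functions of $F$.

**Definition:** An *enumeration* is a random permutation $\sigma$ of $\mathbb N$. It is *intrinsic* if it is a.s. equal to a measurable function of $F$. ∎

To an enumeration we associate $L_0=1$ and
$$G_k=P_{\sigma(k)},\qquad Z_k=V_{\sigma(k)},\qquad L_k=1-\sum_{l\le k}G_l,\qquad U_k=\frac{G_k}{L_{k-1}}, \tag{2.2}$$
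as well as
$$W=(W_1,W_2,\dots)=(U_1,Z_1,U_2,Z_2,\dots),\qquad F_n=\sum_{k\le n}G_k\varepsilon_{Z_k}. \tag{2.3}$$
We call $\sigma$ *size-biased* if its conditional distribution given $P$ is
$$\pi\big[\sigma(1)=j_1,\dots,\sigma(n)=j_n\big]=\prod_{k\le n}\frac{P_{j_k}}{1-P_{j_1}-\dots-P_{j_{k-1}}}. \tag{2.4}$$
Since $(P,\sigma)$ and $G$ determine each other, this is a condition on the distribution of $G$ only.

The order of appearance in a sample has distribution $\pi$ given $F$. For this order, $W$ has the product distribution $\Pi$ under which $U_k\sim B(1,\alpha)$ and $Z_k\sim\mu$ (Rolin (1993), Propositions 3.12 and 3.14; see also Perman, Pitman and Yor (1992)). Hence an enumeration is size-biased if and only if its $U_k$ are i.i.d. $B(1,\alpha)$.

We say that $A\subset\mathbb N$ is *exact* for an enumeration if $(W_e)_{e\in A}$ has the same distribution as under $\Pi$.

**Proposition 2.1.** If the $U_k$ are i.i.d. $B(1,\alpha)$ and $Z$ is independent of $U$, then $\mathbb P[\sigma(1)=j\mid F]=P_j$. In particular, $\sigma$ is not intrinsic.

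**Proof:** Let $\varphi$ be bounded and measurable. Both $Z$ and $V$ are independent of $P$, so that, a.s.,
$$\big|E\varphi(Z_1^n)-E\varphi(V_1^n)\big|\le 2\sup|\varphi|\,\big(1-\pi[\sigma(k)=k\ \ \forall k\le n]\big).$$
Let $0<\delta<1/2$. With positive probability, $U_1,\dots,U_n$ all exceed $1-\delta$. On that event $G_k=P_k$ for $k\le n$, and the probability on the right equals $U_1\cdots U_n>(1-\delta)^n$. The left side is a constant and must therefore vanish. Thus $W$ has distribution $\Pi$. Since $(F,\sigma)$ is a function of $W$, it has the same distribution as for the order of appearance. ∎

## 3. An Explicit Enumeration.

In this section, we view $S$ as the circle $\mathbb T=\mathbb R/\mathbb Z$. For a purely atomic measure $m$ on $\mathbb T$ with total mass at most 1, let
$$I(m)=\{z\in\mathbb T:\ m[z-s,z)\le s\ \ \forall s\in(0,1)\}.$$
The next lemma is the ballot theorem of Takács (1967). We include its short proof.

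**Lemma 3.1.** $\mu(I(m))=1-m(\mathbb T)$.

**Proof:** Extend $m$ periodically, and let $Y$ satisfy $Y(t)-Y(s)=t-s-m[s,t)$ for $s<t$. Then $Y'=1$ a.e. and $Y(t+1)=Y(t)+1-m(\mathbb T)$. The function $M(t)=\sup_{s\le t}Y(s)$ is finite and 1-Lipschitz, and $I(m)=\{Y=M\}$.

If $Y(t)<M(t)$, then $M$ is constant on an interval to the right of $t$. If $Y(t)=M(t)$ and both functions are differentiable at $t$, their derivatives agree because $M\ge Y$. Hence $M'=1_{I(m)}$ a.e., and $\mu(I(m))=M(1)-M(0)=1-m(\mathbb T)$. ∎

Call an atom of $F$ *extremal* if its position maximizes $t-F[0,t)$ over $t\in[0,1)$. When there is exactly one extremal atom, denote its mass by $U_1$ and its position by $Z_1$, and put
$$TF=\frac{F-U_1\varepsilon_{Z_1}}{1-U_1}. \tag{3.1}$$

**Proposition 3.2.** Almost surely, $F$ has exactly one extremal atom. Moreover, $TF\sim\mathcal Di(\alpha\mu)$ and $TF$ is independent of $U_1$. If $U_k$ and $Z_k$ are the mass and the position of the extremal atom of $T^{k-1}F$, they define an intrinsic enumeration such that

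(i) the $U_k$ are i.i.d. $B(1,\alpha)$;

(ii) each $Z_k$ has distribution $\mu$ and is independent of the whole sequence $U$.

**Proof:** Let $m_j=F-P_j\varepsilon_{V_j}$. The arcs $[V_j-s,V_j)$, $0<s<1$, do not contain $V_j$. Hence $V_j$ is extremal if and only if $V_j\in I(m_j)$, and Lemma 3.1 gives
$$\mathbb P\big[V_j\text{ is extremal}\mid P,(V_i)_{i\ne j}\big]=P_j. \tag{3.2}$$

If $V_i$ and $V_j$ are both extremal, then $V_j=V_i+t$, where $t\in(0,1)$ is a zero of $t-m_j[V_i,V_i+t)$. This function has derivative 1 a.e., and a zero at which the derivative is 1 is isolated. Its zero set is therefore null. Since $V_j$ is uniform and independent of $(m_j,V_i)$, two extremal atoms occur with probability zero. By (3.2) and $\sum P_j=1$, there is a.s. exactly one, say with index $J$.

By (3.2) again, $(P,J,(V_i)_{i\ne J})$ has the same distribution as when $J$ is the index of a first observation from $F$. So $(U_1,TF)$ has the same distribution as under $\Pi$: its components are independent, with distributions $B(1,\alpha)$ and $\mathcal Di(\alpha\mu)$. By induction, $U_1,\dots,U_n$ are i.i.d. and independent of $T^nF$. Then $L_n\to0$, so every atom is eventually listed. This proves (i).

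Rotating $F$ by $t$ preserves its distribution, leaves $U$ unchanged and adds $t$ to $Z_k$. Averaging over $t$ gives (ii). ∎

By Proposition 2.1, the whole sequence $Z$ cannot be independent of $U$. The next section shows how well this dependence can be hidden.

## 4. Enumerations with Prescribed Marginal Distributions.

In this section, $W$ is the coordinate process on $(0,1)^{\mathbb N}$. We put $G_k=U_k\prod_{l<k}(1-U_l)$, define $L_n$ and $F_n$ as before, and let $F_\infty=\lim F_n$. We will modify $\Pi$ without changing the distribution of $F_\infty$, until $W$ can be recovered from $F_\infty$.

### 4.1. Corrections of the Product Distribution.

A *correction of order* $n$ is a smooth function $g$ of $W_1^{2n}$, with compact support in $(0,1)^{2n}$, such that:

(C1) for each $e\le2n$, the integral of $g$ with respect to the $\Pi$-distribution of $W_e$ vanishes, whatever the values of the other coordinates;

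(C2) $E_\Pi[g\,\varphi(F_n)]=0$ for every bounded measurable $\varphi$.

A finite or infinite sequence $g_1,g_2,\dots$ is *admissible* if each $g_n$ is a correction of order $n$ and
$$f_n=1+g_1+\dots+g_n>0\qquad\text{for every }n. \tag{4.1}$$
By (C1), the $f_n$ are consistent probability densities with respect to $\Pi$. An infinite admissible sequence thus defines a distribution $\nu$ of $W$.

**Proposition 4.1.** Under $\nu$:

(i) for each $e$, $(W_j)_{j>e}$ has its $\Pi$-distribution and is independent of $(W_j)_{j<e}$;

(ii) if $g_1=\dots=g_N=0$ and $e\le2N$, then $(W_j)_{j\ne e}$ has its $\Pi$-distribution;

(iii) each $F_n$ has its $\Pi$-distribution, and $F_\infty\sim\mathcal Di(\alpha\mu)$.

**Proof:** Let $2n\ge e$. Integrating $W_e$ out of $f_n$ leaves $1+\sum_{2k<e}g_k$, which depends only on $W_1^{e-1}$. This gives (i) and (ii).

For $k\le n$, $F_n$ is a function of $F_k$ and of $(W_j)_{2k<j\le2n}$. Under $\Pi$, these last coordinates are independent of $(g_k,F_k)$. So (C2) gives $E_\Pi[g_k\varphi(F_n)]=0$, and $F_n$ has the same distribution under $\nu$ and $\Pi$. Finally, $F_n\to F_\infty$ in total variation. ∎

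In particular, under every such $\nu$, almost surely $L_n\to0$, the $G_k$ are distinct and the $Z_k$ are distinct. We restrict attention to this event, and write $(P,V)$ for the representation (2.1) of $F_\infty$.

### 4.2. Two Lemmas.

Condition (C1) has to be met in the stick-breaking coordinates of $n!$ different orders at once. The first lemma shows that rapid oscillations can be adjusted to satisfy all these constraints. It combines the common multiple argument of Ore (1931) with the localized plane waves used in convex integration (see De Lellis and Székelyhidi (2009)).

**Lemma 4.2.** Let $X_1,\dots,X_q$ be nonzero vector fields on $\mathbb R^d$ with polynomial coefficients. There exist $\omega\in\mathbb R^d\setminus\{0\}$ and a nonzero polynomial $c$ with the following property.

Let $K\subset\{c\ne0\}$ be compact. Let $b(y,t)$ be smooth on $\mathbb R^d\times\mathbb T$, vanish for $y\notin K$, and satisfy $\int b(y,t)\,dt=0$. Then there are smooth functions $b^\lambda$, $\lambda>0$, vanishing outside $K$ and depending linearly on $b$, such that

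(i) $\sup_y|b^\lambda(y)-b(y,\lambda\,\omega\cdot y)|\to0$ as $\lambda\to\infty$;

(ii) $\int b^\lambda\varphi\,dy=0$ whenever $\varphi$ is smooth near $K$ and, for some $i$, $X_i\varphi=0$ near $K$.

**Proof:** The differential operators of order at most $r$ with rational coefficients form a left vector space $\mathcal D_r$ of dimension $\binom{r+d}{d}$ over the field of rational functions. The map $D\mapsto DX_i$ is linear. It is injective because principal symbols multiply. Hence $\mathcal D_{r-1}X_i$ has codimension
$$\binom{r+d}{d}-\binom{r-1+d}{d}=\frac{d}{r+d}\binom{r+d}{d}$$
in $\mathcal D_r$. For $r+d>qd$, these $q$ subspaces have a common element $D\ne0$. After clearing denominators on the left,
$$D=D_1X_1=\dots=D_qX_q, \tag{4.2}$$
where all operators have polynomial coefficients.

Let $\ell\ge1$ be the order of $D$. Choose $\omega\neq0$ such that the principal symbol of $D$ at $(y,\omega)$, denoted by $c(y)$, is not the zero polynomial. Let $\tilde b$ be the periodic function with mean zero in $t$ such that $\partial_t^\ell\tilde b=b$. With $D^*$ the formal adjoint of $D$, put
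$$b^\lambda=D^*\left[(-\lambda)^{-\ell}\,\frac{\tilde b(y,\lambda\,\omega\cdot y)}{c(y)}\right].$$
The terms in which $\ell$ derivatives fall on the second argument of $\tilde b$ add up to $b(y,\lambda\,\omega\cdot y)$. The others are uniformly $O(1/\lambda)$. This gives (i). Integration by parts and (4.2) give (ii). ∎

The second lemma provides wide gaps between the jump sizes. Put
$$\rho_n(p)=(1-p_1-\dots-p_n)\sum_{j\le n}\frac1{p_j}.$$

**Lemma 4.3.** Under $\Pi$, $\liminf_n\rho_n(P)=0$ a.s.

**Proof:** Let $R_0=0$ and $R_n=\rho_n(G)$. Then
$$R_n=(1-U_n)\big(R_{n-1}+U_n^{-1}\big).$$
Since $E(1-U_1)^{1/2}<1$ and $EU_1^{-1/2}<\infty$, the sequence $ER_n^{1/2}$ is bounded. By Fatou's lemma, $\liminf R_n<\infty$ a.s.

For any $M,\delta>0$, the conditional probability of $\{R_n<\delta\}$ given $U_1^{n-1}$ is bounded below by a positive constant on $\{R_{n-1}\le M\}$. The conditional Borel–Cantelli lemma then gives $\liminf R_n=0$.

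If $R_n<1$, then $L_n<\min_{k\le n}G_k$. So $G_1,\dots,G_n$ are the $n$ largest jumps and $R_n=\rho_n(P)$. ∎

### 4.3. Recovering the First Jumps.

**Proposition 4.4.** Let $g_1,\dots,g_m$ be admissible and $0<\theta<1$. This sequence has an admissible prolongation $g_1,\dots,g_{m'}$, with $m'>m$, for which there are a measurable function $\psi$ and an event $\Gamma$, depending only on $W_1^{2m'}$, such that
$$E_\Pi[f_{m'}1_\Gamma]>1-\theta\qquad\text{and}\qquad W_1^{2m}=\psi(F_\infty)\ \text{ on }\Gamma.$$

**Proof:** *Step 1: locating a gap.* Choose $\delta\in(0,1)$ such that $\delta\sup f_m<\theta/3$ and $\Pi[\rho_n(P)=\delta]=0$ for all $n$. For $n>m$, let $O_n$ be the open set of $y=(p_1^n,v_1^n)\in(0,1)^{2n}$ such that
$$p_1>\dots>p_n,\qquad \sum_{j\le n}p_j<1,\qquad \rho_n(p)<\delta,\qquad \rho_k(p)>\delta\ \ \text{for }m<k<n.$$
For a permutation $s$ of $\{1,\dots,n\}$, define $\Psi_s(y)=(u_1,z_1,\dots,u_n,z_n)$ by
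$$u_k=\frac{p_{s(k)}}{1-\sum_{l<k}p_{s(l)}},\qquad z_k=v_{s(k)}.$$
The $\Psi_s$ are rational diffeomorphisms of $O_n$ onto disjoint open sets, and their inverses are polynomial.

Let $Y_n=(P_1^n,V_1^n)$, and let $C_n$ be the event $\{W_1^{2n}\in\bigcup_s\Psi_s(O_n)\}$. On $O_n$ we have $1-\sum_{j\le n}p_j<p_n$. Therefore $C_n$ occurs exactly when $Y_n\in O_n$ and the first $n$ listed jumps are the $n$ largest.

The events $\{Y_n\in O_n\}$, $n>m$, are disjoint. By Lemma 4.3, their union has $\Pi$-probability one. Condition on $P$, with $Y_n\in O_n$, and put $r=1-\sum_{j\le n}P_j$. Under $\pi$, some jump of rank greater than $n$ precedes the jump of rank $j\le n$ with probability $r/(P_j+r)$. The sum of these probabilities is less than $\rho_n(P)<\delta$. Hence the $C_n$ are disjoint and $\Pi[\bigcup_nC_n]\ge1-\delta$. We may thus fix $m'$ such that
$$\sum_{m<n\le m'}E_\Pi[f_m1_{C_n}]>1-\theta/2. \tag{4.3}$$

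*Step 2: the correction of order $n$.* Fix $n\in(m,m']$. Restrict the $\Pi$-distribution of $W_1^{2n}$ to $\Psi_s(O_n)$ and transport it to $O_n$. Its Lebesgue density $w_s$ is smooth and positive. Put
$$a_s=(f_m\circ\Psi_s)\,w_s,\qquad a=\sum_sa_s,\qquad\text{so that}\qquad\int_{O_n}a\,dy=E_\Pi[f_m1_{C_n}].$$
The vector fields $\partial/\partial W_e$, $e\le2n$, transported by the maps $\Psi_s^{-1}$, have rational coefficients. We clear their denominators and apply Lemma 4.2 to all of them, obtaining $\omega$ and $c$.

Let $\eta=\theta/8$. Since $\{c=0\}$ is closed and null, there is a smooth function $\zeta$, with compact support $K\subset O_n\cap\{c\ne0\}$, such that
$$0\le\zeta\le1-\eta,\qquad\int\zeta a\,dy\ge(1-2\eta)\int a\,dy.$$
Cut $\mathbb T$ into consecutive arcs $J_s(y)$ of lengths $a_s(y)/a(y)$, starting from 0. Let $\kappa$ be a smooth probability density on $\mathbb T$ supported by an arc of length $\eta/n!$, and put
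$$h_s(y,t)=\int_{J_s(y)}\kappa(t-x)\,dx.$$
The $h_s$ are smooth and nonnegative, with $\sum_sh_s=1$ and $\int h_s\,dt=a_s/a$. For each $y$, $\max_sh_s(y,t)=1$ outside a set of $t$ of measure at most $\eta$.

Now let $b_s=\zeta\,(ah_s-a_s)$. These functions have mean zero in $t$, their sum is zero, and
$$a_s+b_s=(1-\zeta)a_s+\zeta ah_s\ \ge\ \max(\eta a_s,\ \zeta ah_s). \tag{4.4}$$
Let $b_s^\lambda$ be given by Lemma 4.2. By linearity, $\sum_sb_s^\lambda=0$. By (4.4) and Lemma 4.2(i), all the $a_s+b_s^\lambda$ are positive on $O_n$ when $\lambda$ is large.

For $H$ continuous on $K\times\mathbb T$, the integral $\int_KH(y,\lambda\,\omega\cdot y)\,dy$ tends to $\int_K\int H\,dt\,dy$, by the Riemann–Lebesgue and Stone–Weierstrass theorems. Consequently,
$$\lim_{\lambda\to\infty}\int_K\max_s(a_s+b_s^\lambda)\,dy=\int_K\!\int\max_s(a_s+b_s)\,dt\,dy\ge(1-\eta)(1-2\eta)\int a\,dy.$$
We fix $\lambda$ so large that positivity holds and
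$$\int_{O_n}\max_s(a_s+b_s^\lambda)\,dy\ge(1-\theta/2)\,E_\Pi[f_m1_{C_n}]. \tag{4.5}$$

Define $g_n=(b_s^\lambda/w_s)\circ\Psi_s^{-1}$ on $\Psi_s(O_n)$, and $g_n=0$ elsewhere. This function is smooth with compact support, and
$$E_\Pi\big[g_n\,\varphi(W_1^{2n})\big]=\sum_s\int b_s^\lambda\,(\varphi\circ\Psi_s)\,dy.$$
If $\varphi$ is smooth and does not depend on $W_e$, each term vanishes by Lemma 4.2(ii). Since $g_n$ is continuous, this gives (C1). If $\varphi$ is a function of $F_n$, then $\varphi\circ\Psi_s$ does not depend on $s$, and the sum vanishes. This gives (C2).

Finally, $g_n$ vanishes outside $C_n$, the $C_n$ are disjoint, and $f_m+g_n>0$. The prolonged sequence is therefore admissible, and $f_{m'}=f_m+g_n$ on $C_n$.

*Step 3: reading the order.* For $y\in O_n$, let $s(y)$ be the first permutation that maximizes $a_s(y)+b_s^\lambda(y)$. Let $\Gamma$ be the event that $W_1^{2n}=\Psi_{s(y)}(y)$ for some $n\in(m,m']$ and some $y\in O_n$. By (4.3) and (4.5),
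$$E_\Pi[f_{m'}1_\Gamma]\ge(1-\theta/2)^2>1-\theta.$$
On $\Gamma$, $n$ is the only index greater than $m$ with $Y_n\in O_n$, and $y=Y_n$. Both are functions of $F_\infty$. We take for $\psi(F_\infty)$ the first $2m$ coordinates of $\Psi_{s(Y_n)}(Y_n)$, and an arbitrary constant if there is no such $n\le m'$. ∎

### 4.4. The Main Result.

**Proposition 4.5.** Let $F\sim\mathcal Di(\alpha\mu)$ with $\mu$ diffuse, and let $N\ge1$.

(a) There is an intrinsic enumeration such that

(i) for every $e$, the set $\{e+1,e+2,\dots\}$ is exact, and $(W_j)_{j>e}$ is independent of $(W_j)_{j<e}$;

(ii) for every $e\le2N$, the set $\mathbb N\setminus\{e\}$ is exact;

(iii) for every $n$, $F_n$ has the same distribution as under $\Pi$.

(b) There is an enumeration that is a function of the sizes $P$ alone and has the following properties. The $Z_k$ are i.i.d. with distribution $\mu$ and independent of $U$. For every $k$, the $U_j$, $j>k$, are i.i.d. $B(1,\alpha)$ and independent of $U_1^{k-1}$. For every $k\le N$, the $U_j$, $j\ne k$, are i.i.d. $B(1,\alpha)$.

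**Proof:** Start with $m_1=N$ and $g_1=\dots=g_N=0$. Apply Proposition 4.4 repeatedly, with $m=m_i$, $\theta=2^{-i}$ and $m_{i+1}=m'$. This gives an infinite admissible sequence, its distribution $\nu$, functions $\psi_i$ and events $\Gamma_i$.

Since $\Gamma_i$ depends only on the first $2m_{i+1}$ coordinates, later corrections do not change its probability. So $\nu(\Gamma_i)>1-2^{-i}$. By the Borel–Cantelli lemma, $\nu$-a.s.,
$$W_1^{2m_i}=\psi_i(F_\infty)\qquad\text{for all large }i.$$
Hence $W=\psi_\infty(F_\infty)$ $\nu$-a.s. for a measurable function $\psi_\infty$. Under $\nu$ we have $F_\infty\sim\mathcal Di(\alpha\mu)$. Therefore $\psi_\infty(F)$ has distribution $\nu$ and lists the jumps of $F$. Proposition 4.1 now gives (a).

For (b), repeat the construction with the positions erased. That is, replace $W$ by $U$, $y$ by $p_1^n$, $F_n$ by the decreasing rearrangement of $G_1^n$, and $F_\infty$ by $P$. The positions were only carried along in the preceding proofs, which apply unchanged. The resulting $\sigma$ is a function of $P$. Since $V$ is i.i.d. and independent of $P$, so is $Z$. ∎

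In (a), taking $e=2$ and $e=1$ in (ii) shows that the fractions are i.i.d. $B(1,\alpha)$ and that the positions are i.i.d. with distribution $\mu$. The sequence $W$ is one-dependent, and any $2N-1$ of its terms are independent. By (iii), each truncation used for simulation in Rolin (1993, section 4) keeps its distribution jointly with its error $L_n$. Nevertheless, the order is completely determined by $F$.

**Corollary 4.6.** Let $\mathcal A$ be a family of subsets of $\mathbb N$. There is an intrinsic enumeration for which every $A\in\mathcal A$ is exact if and only if some finite subset of $\mathbb N$ is contained in no member of $\mathcal A$.

**Proof:** Suppose that every finite set is contained in a member of $\mathcal A$. If all members are exact, then $W$ has distribution $\Pi$, and Proposition 2.1 shows that the enumeration is not intrinsic. Otherwise, for some $N$, each member of $\mathcal A$ omits an index $e\le2N$, and Proposition 4.5(a)(ii) applies. ∎

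## 5. Other Species Sampling Priors.

In this section, we show that Proposition 4.5 depends on a special feature of the Dirichlet process. Let $F$ be given by (2.1), where $P$ is now any random, strictly decreasing, positive sequence with sum 1. The $V_j$ are still i.i.d. with diffuse distribution $\mu$ and independent of $P$. The definitions (2.2) and (2.4) are unchanged.

We say that an enumeration has the *omission property* if, for every $k$, conditionally on the whole sequence $G$ and on $Z_1^{k-1}$, the $Z_j$, $j>k$, are i.i.d. with distribution $\mu$. The enumeration of Proposition 4.5(a) has this property, as is seen by taking $e=2k$ in (i).

The sets $\{\sigma(1),\dots,\sigma(n)\}$, $n\ge1$, are called the *initial sets* of $\sigma$. For a finite set $K$, let $\pi(K)$ be the $\pi$-probability that $K$ is initial, with $\pi(\emptyset)=1$.

**Proposition 5.1.** The following are equivalent.

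(i) There is an intrinsic, size-biased enumeration with the omission property.

(ii) Two permutations that are, given $P$, independent with distribution $\pi$ have a.s. infinitely many common initial sets.

Condition (ii) says that the permutation relating two orders of appearance has infinitely many splitting times. Such times were studied by Pitman and Tang (2019), who proved their positive recurrence in the Dirichlet case. In the construction below, sums modulo 1 are used as in Holroyd, Lyons and Soo (2011), and the coalescence argument is that of Propp and Wilson (1996).

**Proof:** We work conditionally on $P$.

*(i) implies (ii).* For a finite set $A\subset\mathbb N^2$, let $\chi_A$ be the product, over $(j,l)\in A$, of the signs $(-1)^{x_{jl}}$, where $x_{jl}$ is the $l$-th binary digit of $V_j$. Let $K(A)$ be the set of first coordinates of $A$, and put $c_A(\sigma)=E[\chi_A\mid\sigma]$.

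Suppose that $K(A)$ is nonempty and is not an initial set of $\sigma$. Let $k$ be the first index with $\sigma(k)\notin K(A)$. Then $\chi_A$ is a function of $Z_1^{k-1}$ multiplied by a nonempty product of digit signs of the $Z_j$, $j>k$. By the omission property, $c_A(\sigma)=0$.

Let $\mathcal V_r$ be generated by the $x_{jl}$ with $j,l\le r$. Given $\sigma=s$, the density of these digits with respect to their unconditional, uniform distribution is
$$q_r(s,V)=\sum_{A\subset\{1,\dots,r\}^2}c_A(s)\,\chi_A\ \ge0.$$
If $s$ and $s'$ have no common initial set, orthogonality gives
$$E[q_r(s,V)\,q_r(s',V)]=\sum_Ac_A(s)c_A(s')=1,$$
and also $s(1)\ne s'(1)$. By Bayes' formula and the positivity of $q_r$,
$$\begin{aligned}1-E\sum_j\mathbb P[\sigma(1)=j\mid\mathcal V_r]^2&=\iint_{s(1)\ne s'(1)}E[q_r(s,V)\,q_r(s',V)]\,\pi(ds)\,\pi(ds')\\&\ge(\pi\otimes\pi)[\text{no common initial set}].\end{aligned}$$
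Since $\sigma$ is a function of $V$, the left side tends to 0 by martingale convergence. Thus almost every pair $(s,s')$ has a common initial set.

Now let $(s,s')$ have only finitely many common initial sets. There are arbitrarily large $n$ with $s^{-1}(s'(n))\ge n$. Indeed, otherwise $s^{-1}\circ s'$ would map $\{1,\dots,M\}$ injectively into $\{1,\dots,M-1\}$ for large $M$. Choose such an $n$ larger than the size of every common initial set, and move the $n$-th entry of $s'$ to the front. The new pair has no common initial set.

For fixed $n$, this move transforms $\pi$ into an equivalent measure. Indeed, every ordered $n$-tuple has positive probability, and the distribution of the later entries depends only on the set of the first $n$. The pairs with finitely many common initial sets are therefore covered by countably many null sets.

*(ii) implies (i).* For a finite nonempty set $K$ and $j\in K$, put
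$$\beta(K,j)=\frac{\pi(K\setminus\{j\})}{\pi(K)}\cdot\frac{P_j}{1-\sum_{i\in K\setminus\{j\}}P_i}.$$
This is the probability that $j$ comes last in $K$, given that $K$ is initial. If $K_k=\{j_1,\dots,j_k\}$, formula (2.4) becomes
$$\pi[\sigma(1)=j_1,\dots,\sigma(n)=j_n]=\pi(K_n)\prod_{k\le n}\beta(K_k,j_k). \tag{5.1}$$

By the isomorphism theorem, we may identify $(S,\mu)$ with a product of circles, indexed by the finite nonempty sets $K$ and equipped with Haar measure. Write $V_j=(V_j^K)_K$. For each $K$, cut $\mathbb T$ into arcs $J(K,j)$, $j\in K$, of lengths $\beta(K,j)$. We say that $K$ *selects* $j$ if
$$\sum_{i\in K}V_i^K\in J(K,j).$$
Delete the selected element of $K$, then the selected element of the remaining set, and so on. Let $o_K(V)$ list the elements of $K$ in the reverse order of their deletion.

We construct $(\sigma,V)$ as follows. Draw $\sigma$ from $\pi$. Given $\sigma$, let the $V_j^K$ be independent and uniform, except that, for each $n$, the initial set $K_n$ is conditioned to select $\sigma(n)$. These conditions involve disjoint finite sets of variables.

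The omission property holds. For $n\ge k$, the sum attached to $K_n$ contains a coordinate of $Z_k$, so the $n$-th condition does not affect the distribution of its other terms. For $n<k$, the condition involves only $Z_1^{k-1}$.

Let $\mathcal W_n$ be generated by $P$ and the $V_j^K$ with $|K|\le n$. By (5.1), the joint density of $(\sigma(1),\dots,\sigma(n))$ and of these $V_j^K$, with respect to counting measure times Haar measure, is
$$\pi(K_n)\,1\{(j_1,\dots,j_n)=o_{K_n}(V)\}. \tag{5.2}$$
Its sum over all $n$-tuples is $\sum_{|K|=n}\pi(K)=1$. So $V$ is i.i.d. with distribution $\mu$ and independent of $P$, as required. Moreover, given $\mathcal W_n$, the first $n$ entries of $\sigma$ are distributed as $o_K(V)$, where $K$ is drawn with probabilities $\pi(K)$, $|K|=n$.

Draw two such sets independently, and perform the deletions on both with the same $V$. While the two current sets differ, they use independent sums that have not been used before. By (5.1), they therefore move as two independent copies of $(K_n,K_{n-1},\dots)$ until they meet. After meeting, they stay together. Hence, for $m\le n$,
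$$1-E\sum_{j_1^m}\mathbb P\big[\sigma(k)=j_k\ \ \forall k\le m\mid\mathcal W_n\big]^2\le(\pi\otimes\pi)\big[\text{no common initial set of size in }[m,n]\big].$$
By (ii), the right side tends to 0 as $n\to\infty$. By Jensen's inequality, the left side can only decrease when $\mathcal W_n$ is replaced by the $\sigma$-field of $F$. The conditional distribution of $(\sigma(1),\dots,\sigma(m))$ given $F$ is thus degenerate for every $m$, and $\sigma$ is intrinsic. ∎

**Corollary 5.2.** If $\liminf_nP_{2n}/P_n>0$ with positive probability, there is no intrinsic, size-biased enumeration with the omission property. A Pitman–Yor process with diffuse base measure, discount $\gamma\in[0,1)$ and concentration $\alpha>-\gamma$ has such an enumeration if and only if $\gamma=0$.

**Proof:** On the stated event, there is a random $c>0$ such that $P_{4h}\ge cP_h$ for all $h$. Let $|K|=n$ and $h=\lceil n/2\rceil$. The set $K$ contains $h$ indices that are at least $h$, and their total mass is at most $hP_h$. The complement of $K$ has mass at least
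$$\sum_{j>n}P_j\ge nP_{2n}\ge hP_{4h}\ge c\,hP_h.$$
If $K$ is initial, these $h$ indices all precede the complement of $K$. In the size-biased order restricted to these indices and to the complement, each of the first $h$ draws must then fall among these indices. So $\pi(K)\le(1+c)^{-h}$, and
$$\sum_{n\ge1}\ \sum_{|K|=n}\pi(K)^2\le\sum_{n\ge1}(1+c)^{-n/2}<\infty.$$
By the Borel–Cantelli lemma, condition (ii) of Proposition 5.1 fails.

For a Pitman–Yor process with $\gamma>0$, $n^{1/\gamma}P_n$ converges a.s. to a finite positive limit (Pitman and Yor (1997), Proposition 10), so the first assertion applies. For $\gamma=0$, Proposition 4.5(a) provides the enumeration. ∎

Two questions remain open. We do not know whether a one-dependent sequence $W$ can be obtained for the Dirichlet process by iterating a single deletion rule, as in section 3. Nor do we know whether Corollary 5.2 remains true when the omission property is weakened to one-dependence of the positions.
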